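# Contracting on Noise under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal and an agent distrust their model of the contractible variables and penalize alternative models with a statistical divergence. Can it pay to tie wages to a signal that the model treats as pure noise? We study lower-semicontinuous, jointly convex divergences that satisfy data processing and have unique worst-case models. In this class, noise is worthless in every moral-hazard problem if and only if the divergence is a multiple of relative entropy or there is no misspecification concern. For differentiable, strictly convex $\phi$-divergences, noise can make the agent respond to incentives exactly as if he trusted the model, up to an explicit incentive strength. This strength is zero only for relative entropy, and with two outputs and linear costs it is the threshold for effort polarization. For Hellinger-type divergences, under strict feasibility, contracting on noise reduces to a convex program whose value is approached with a single rare fine.

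## 1. Introduction

Suppose a contract can depend on output and on a second variable, such as the weather in a distant city. According to the parties' model, this variable is unrelated to both output and effort. One half of Holmström's (1979) informativeness principle says that the contract should ignore it. Now suppose the parties fear that their model, including what it says about the second variable, is misspecified. Should the contract still ignore it?

We answer this question in the framework of Mudekereza (2026). Both parties are risk neutral and have variational preferences, and the penalty on an alternative model is its divergence from the reference model. We allow any lower-semicontinuous, jointly convex divergence that satisfies data processing and selects a unique worst-case model. The divergence need not be additively separable.

In this class, the principle characterizes multiplier preferences, with expected value as the limiting case (Theorem 1). The characterization is the same whether the value of noise is measured by the set of implementable actions, the payoff from a given action, or overall profit. For every other divergence in the class, there is a problem in which a lottery over two wages earns strictly more than any contract written on output alone (Corollary 1).

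The reason is that a misspecification-averse agent generally revises his worst-case model when he changes his action. This makes his valuation of a contract convex in the output distribution, which favors deviations. Noise lets the principal control the revision. Under relative entropy this freedom is useless, because every wage lottery can be replaced by its certainty equivalent.

The same convexity drives effort polarization. Mudekereza (2026, Theorem 3) shows that a multiplier agent may choose only extreme effort levels, whatever bonus he is offered. For differentiable, strictly convex $\phi$-divergences, we construct wage lotteries that remove the convexity entirely (Proposition 1). The incentives they can carry are measured by a constant $L(\phi)$. With two outputs and linear costs, this constant determines the polarization threshold (Theorem 2). It is infinite for the Gini index, equals $1/(1-\varrho)$ for the $\varrho$-divergence, and is zero for relative entropy. Thus it is discontinuous at relative entropy, which is the limit of the $\varrho$-divergences as $\varrho\downarrow0$. In Mudekereza's numerical example, noise eliminates polarization for every $\varrho\in(0,1)$.

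Finally, we determine how noise is best used under $\varrho$-divergences. Subject to a strict feasibility condition, the principal's problem over all wage lotteries has the same value as a convex program with one variable per output. She approaches this value by adding to an ordinary contract one low payment, triggered by a rare event unrelated to performance (Theorem 3).

### 1.1 Related work

Grossman and Hart (1983) show that garbling does not help the principal when the agent has concave expected utility and his preferences over income lotteries do not depend on his action. Xia (2025) compares performance measures under the same independence assumption. Multiplier preferences are exponential certainty equivalents, so the sufficiency direction of Theorem 1 is this classical argument. Our contribution is the converse.

It is known that noise can help when the action affects risk attitudes (Gjesdal, 1982; Arnott and Stiglitz, 1988). Gauthier and Laroque (2014) give a local test for whether randomization improves a given deterministic optimum. Noise can also help under loss aversion (Herweg, Müller and Weinschenk, 2010). Under ambiguity, Ghirardato (1994), Lopomo, Rigotti and Shannon (2011), and Kellner (2015) find departures from the classical use of information, and Dütting, Feldman, Peretz and Samuelson (2024) let the principal make the contract itself ambiguous. These papers work with a given preference model or a given optimum. We identify exactly which members of a nonparametric class of preferences are immune to noise.

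Relative entropy has other characterizations. Strzalecki (2011) uses the sure-thing principle, Kupper and Schachermayer (2009) use time consistency, and Lacker (2018) uses the chain rule. Hashidate (2026) singles it out among power divergences through the collapse of a two-layer criterion. These conditions restrict preferences directly. The informativeness principle asks only that *some* contract on output do as well as a given noisy one. That contract may depend on the entire problem and need not preserve any of the agent's valuations, so a different argument is required.

We borrow three tools. The link between data processing, joint convexity, and law-invariant valuations is developed by Lacker (2018); see also Acciaio and Svindland (2013). Paying in the probability of a fixed prize is the device of Roth and Malouf (1979). The dual formula behind Theorem 3 is the optimized certainty equivalent of Ben-Tal and Teboulle (2007). That formula makes our agent resemble one with hidden savings. In that setting, Kocherlakota (2004) shows how joint deviations defeat the first-order approach, and Ábrahám, Koehne and Pavoni (2011) use nonincreasing absolute risk aversion, as our proof of Theorem 3 does.

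*Outline.* Section 2 describes the environment. Section 3 characterizes the informativeness principle. Section 4 treats polarization, Section 5 solves for the best use of noise, and Section 6 concludes. Proofs are in Appendix A.

## 2. Setup

A *divergence* assigns a number $D(p\|q)\in[0,\infty]$ to each pair of distributions on each finite set. We assume the following.

- **(D1)** $D$ is jointly convex and lower semicontinuous, and $D(q\|q)=0$.
- **(D2)** $D(pK\|qK)\le D(p\|q)$ for every Markov kernel $K$ between finite sets.
- **(D3)** For every full-support $q$ and payoff vector $x$, the map $p\mapsto \mathbb E_p[x]+D(p\|q)$ has a unique minimizer.

A party with concern $\lambda>0$ and full-support reference model $q$ values $x$ at
$$
V_\lambda(q,x):=\min_p\Big\{\mathbb E_p[x]+\frac1\lambda D(p\|q)\Big\}.
$$
We call the minimizer $p$ the *effective model* and $p/q$ the *effective density*. By Lemma 1 in the appendix, the value depends only on the law of the payoff. We therefore also write $V_\lambda(X)$ for a random variable $X$. All random variables take finitely many values.

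The leading examples are the $\phi$-divergences $D(p\|q)=\sum_\omega q(\omega)\phi(p(\omega)/q(\omega))$, with the usual convention $0\,\phi(s/0)=s\lim_{z\to\infty}\phi(z)/z$. Throughout, $\phi:[0,\infty)\to[0,\infty)$ is continuous, strictly convex, differentiable on $(0,\infty)$, and satisfies $\phi(1)=0$. Relative entropy has $\phi(z)=z\log z-z+1$, and the Gini index has $\phi(z)=(z-1)^2/2$. For $\varrho\in(0,1)$, the $\varrho$-divergence has
$$
\phi(z)=\frac{\varrho+(1-\varrho)z-z^{1-\varrho}}{\varrho(1-\varrho)};
$$
the case $\varrho=1/2$ is a multiple of the squared Hellinger distance. Assumptions (D1)–(D3) also cover nonseparable divergences, such as the Rényi divergences of order in $(0,1)$.

Write $M_\theta(X):=-\theta^{-1}\log\mathbb E[e^{-\theta X}]$ for the multiplier criterion with $\theta>0$, and $M_0(X):=\mathbb E[X]$.

Fix $D$ and the agent's concern $\lambda_A$. A *problem* consists of a finite output set $\mathcal Y\subset\mathbb R$, a finite action set $\mathcal A$, full-support models $q^a$ and costs $c(a)$, an outside option $U_0$, and the principal's concern $\lambda_P>0$.

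An *output contract* is a function $w:\mathcal Y\to\mathbb R$. A *noisy contract* pays $W=w(y,\xi)$, where $\xi$ is a finite signal with a full-support law $\nu$ chosen by the principal. The reference model under action $a$ is then $q^a\otimes\nu$, and the divergence applies to the joint law of $(y,\xi)$. Thus the parties distrust their model of the signal as they distrust their model of output. A randomization that both fully trusted would be averaged out and would have no effect. Independence of $\xi$ and $y$ is without loss: any signal whose law given output does not depend on the action produces wage lotteries that an independent signal can also produce.

A contract *implements* $a^*$ if
$$
V_{\lambda_A}(q^{a^*}\!\otimes\nu,W)-c(a^*)\ \ge\ \max\Big\{U_0,\ \max_{a\in\mathcal A}\big[V_{\lambda_A}(q^{a}\otimes\nu,W)-c(a)\big]\Big\}.
$$
The principal's payoff is then $V_{\lambda_P}(q^{a^*}\!\otimes\nu,\,y-W)$. Let $\Lambda(a^*)$ and $\widetilde\Lambda(a^*)$ be its suprema over the output contracts and the noisy contracts that implement $a^*$, with $\sup\varnothing=-\infty$.

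## 3. The Informativeness Principle

Noise can be worthless in several senses. The first result shows that they impose the same restriction on preferences.

**Theorem 1.** *Fix a divergence satisfying (D1)–(D3) and $\lambda_A>0$. The following are equivalent.*

1. *$V_{\lambda_A}=M_\theta$ for some $\theta\ge0$.*
2. *In every problem, $\widetilde\Lambda(a)=\Lambda(a)$ for every action $a$.*
3. *In every problem, each action implemented by a noisy contract is implemented by some output contract.*
4. *In every problem, $\max_a\widetilde\Lambda(a)=\max_a\Lambda(a)$.*

By convex duality, statement 1 says that, at full-support reference models, $D$ is either a positive multiple of relative entropy or infinite whenever $p\ne q$. The second case is the absence of misspecification concern.

The idea behind necessity is as follows. Suppose the principal pays a fixed prize with a probability that is affine in output. The agent then values equally all actions with the same expected output. With suitable costs, an output contract can match this lottery only by reproducing that indifference. Joint convexity then forces all these actions to share one effective density. A density that integrates to one under every distribution with a given mean must be affine in output. The agent's local utility is affine in output too, and the density is its derivative with respect to the wage. Marginal utility is therefore affine in utility, which makes utility exponential or linear.

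The proof shows that the advantage of noise can be obtained with a very simple contract.

**Corollary 1.** *Suppose (D1)–(D3) hold and statement 1 fails. Then there is a problem, with cost a nondecreasing convex function of expected output, in which the following contract earns strictly more than $\max_a\Lambda(a)$. It pays a fixed prize with a probability affine in output, and zero otherwise. Under it, the action with the highest expected output is the agent's unique best response.*

The problem in Corollary 1 may have many outputs and actions, and $\lambda_P$ is taken to be small. We do not claim that noise raises profit for every $\lambda_P$.

Assumption (D3) cannot be dropped. Total variation, $D(p\|q)=\frac12\sum_\omega|p(\omega)-q(\omega)|$, satisfies (D1) and (D2) and gives $V_\lambda(X)=\mathbb E[X\wedge(\min X+1/\lambda)]$. Given a noisy contract $W$, set $w(y):=\mathbb E[W\wedge(\min W+1/\lambda_A)\mid y]$. This output contract has range at most $1/\lambda_A$, so it gives the agent the same value as $W$ under every action. It also satisfies $w(y)\le\mathbb E[W\mid y]$, so the principal weakly prefers it. Hence statement 2 holds although statement 1 fails.

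## 4. Noise and Effort Polarization

We now specialize to $\phi$-divergences, for which the power of noise can be measured. Define
$$
h(z):=\phi(z)-z\phi'(z),\qquad 
L(\phi):=\sup\big\{\mathbb E[h(Z)]-\mathbb E[h(Z')]\big\}\in[0,\infty],
$$
where the supremum is over strictly positive random variables $Z,Z'$ with mean one.

**Proposition 1.** *Let $D$ be a $\phi$-divergence, and let $v:\mathcal Y\to\mathbb R$ satisfy $\lambda_A(\max v-\min v)<L(\phi)$. There is a noisy contract $W$ such that $V_{\lambda_A}(q\otimes\nu,W)=\mathbb E_q[v]$ for every full-support $q$.*

After output $y$, the contract pays a constant minus $\phi'(Z_y)/\lambda_A$, where $Z_y$ is a positive function of the signal with mean one. The effective density is then $Z_y$ under every action. All of the agent's pessimism is directed at the signal, and his beliefs about output are undistorted. He chooses exactly as an expected-value maximizer would under the contract $v$.

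The next result shows that the constant $L(\phi)$ is sharp. Part 1 uses the continuum of actions in Mudekereza (2026, Section 5.1).

**Theorem 2.** *Let $D$ be a $\phi$-divergence.*

1. *Let $\mathcal Y=\{0,1\}$, $\mathcal A=[\underline a,\bar a]\subset(0,1)$, $q^a(1)=a$, and $c(a)=ka$ with $k>0$. No output contract implements an interior action. Noisy contracts implement every interior action if $\lambda_Ak<L(\phi)$, and none if $\lambda_Ak>L(\phi)$.*
2. *$L(\phi)=0$ if and only if $D$ is a multiple of relative entropy.*
3. *$L(\phi)=\infty$ if and only if $\sup_{z\ge1}[\phi'(z)-\phi(z)/z]=\infty$. This holds if and only if, in every problem, noisy contracts implement exactly the actions that are implementable with an expected-value agent.*

There are thus three regimes. When $L(\phi)=0$, noise does nothing. When $0<L(\phi)<\infty$, noise undoes the polarization in part 1 if the required incentives are moderate. When $L(\phi)=\infty$, misspecification concern has no effect on which actions can be implemented, however strong it is. These statements concern implementability; the principal must still compensate the agent for bearing the noise.

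### 4.1 Illustration: a discontinuity at relative entropy

The constant is easy to compute in the standard cases.

| Divergence | $h(z)$ | Range of $\mathbb E[h(Z)]$ | $L(\phi)$ |
|---|---|---|---|
| Relative entropy | $1-z$ | $\{0\}$ | $0$ |
| $\varrho$-divergence | $(1-z^{1-\varrho})/(1-\varrho)$ | $[0,1/(1-\varrho))$ | $1/(1-\varrho)$ |
| Gini index | $(1-z^2)/2$ | $(-\infty,0]$ | $\infty$ |

For the Gini index, pay zero after success and a fair bet of $\pm d$ after failure, with $0<d<1/\lambda_A$. The agent's value is $-(1-a)\lambda_Ad^2/2$. Expected pay does not depend on performance, yet he behaves like an expected-value agent facing a bonus of $\lambda_Ad^2/2$.

Mudekereza (2026, Section 5.1.1) takes $\lambda_A=2$, $\mathcal A=[0.2,0.8]$, and $c(a)=0.4a+0.05a^2$. A multiplier agent then chooses only the two endpoints, and certainty equivalents show that noise cannot change this. However, $\lambda_Ac'(a)\le0.96<1/(1-\varrho)$ on $\mathcal A$. Applying Proposition 1 to $v(y)=c'(a)y$ shows that, for every $\varrho\in(0,1)$ and for the Gini index, each action $a$ is the unique best response to some noisy contract. Once noise is contractible, polarization in this example occurs at relative entropy but under none of the $\varrho$-divergences that converge to it.

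## 5. The Optimal Use of Noise

Proposition 1 does not address cost. For $\varrho$-divergences we can solve the principal's problem. Let $\ell:=1/(\varrho\lambda_A)$ and
$$
u(x):=\frac{1-(1+x/\ell)^{1-1/\varrho}}{\lambda_A(1-\varrho)},\qquad x>-\ell .
$$
For a desired action $a^*$, consider the program
$$
(\mathsf C_{a^*})\qquad \sup_{x\in(-\ell,\infty)^{\mathcal Y}}\ V_{\lambda_P}(q^{a^*},y-x)+\mathbb E_{q^{a^*}}[u(x)]-c(a^*)-U_0
$$
subject to
$$
\max_{s\ge0}\big\{\mathbb E_{q^a}[u(x+s)]-s\big\}-c(a)\ \le\ \mathbb E_{q^{a^*}}[u(x)]-c(a^*)\qquad\text{for all }a\ne a^*.
$$
A *rare-fine contract* pays $\alpha+x(y)$ with probability $1-\varepsilon$. On an independent event of probability $\varepsilon$, it instead pays $\alpha-\ell$, whatever the output.

**Theorem 3.** *Let $D$ be the $\varrho$-divergence, with $\varrho\in(0,1)$. Then $(\mathsf C_{a^*})$ is a convex program in the variables $u(x(y))$, and its value is at least $\widetilde\Lambda(a^*)$. If some $x$ satisfies all its constraints strictly, then its value equals $\widetilde\Lambda(a^*)$ and is approached by rare-fine contracts that implement $a^*$, with $\varepsilon\to0$.*

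Without the fine, the agent's value from a deviation is a maximum over shifts $s$ of both signs. The fine removes the negative shifts, at a cost that vanishes with its probability. It can do so because a $\varrho$-divergence lets the effective model put substantial weight on an almost impossible event at a bounded penalty. Against positive shifts, randomizing wages only makes deviations more attractive. One rare event therefore exhausts the value of noise.

## 6. Conclusion

With observable actions, the linear sharing rule of Mudekereza (2026) has the same slope for every divergence. With hidden actions, the divergence determines which variables belong in the contract. Under (D1)–(D3), relative entropy is the only form of misspecification concern for which uninformative signals can always be ignored. For other $\phi$-divergences, such signals can restore actions that output contracts cannot implement. Conclusions about implementability drawn from multiplier preferences may therefore fail for divergences arbitrarily close to relative entropy.

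## A. Appendix: Proofs

### A.1 Properties of the criterion

Write $V:=V_1$, so that $V_\lambda(q,x)=V(q,\lambda x)/\lambda$. Apart from its equality case, the next lemma is standard (see Lacker, 2018). We prove it because we do not require absolute continuity.

**Lemma 1.** *Assume (D1)–(D3).*

*(a) $V(q,x)$ depends only on the law of $x$ under $q$. It is translation invariant, monotone in first-order dominance, and $1$-Lipschitz in $x$ for the sup norm. It is concave and differentiable in $x$. Moreover, $\min X\le V(X)\le\mathbb E[X]$, and $V_\lambda(X)\to\mathbb E[X]$ as $\lambda\downarrow0$.*

*(b) $V(X)\le V(\mathbb E[X\mid S])$ for every random variable $S$.*

*(c) $V$ is convex under mixtures of laws, and is continuous in $(q,x)$ over full-support $q$. If $q,q'$ have full support and $V(\frac12q+\frac12q',x)=\frac12V(q,x)+\frac12V(q',x)$, then the effective densities at $(q,x)$ and $(q',x)$ coincide.*

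*Proof.* Let $K$ be a kernel such that $q$ and $qK$ have full support. For every $p$, (D2) gives $\mathbb E_{pK}[x]+D(pK\|qK)\le\mathbb E_p[Kx]+D(p\|q)$. Hence $V(qK,x)\le V(q,Kx)$.

Apply this with the kernel that splits each value of $x$ into the states carrying that value, in proportion to their reference probabilities. It shows that splitting weakly lowers $V$. By (D2), merging states with equal payoffs also weakly lowers $V$. So $V$ depends only on the law, and proportional splitting carries a minimizer to a minimizer. By (D3), *the effective density is constant on states with equal payoffs*. Taking $K$ to be the conditional law given $S$ proves (b).

The superdifferential of the concave function $V(q,\cdot)$ is the set of minimizers, so (D3) gives differentiability. The gradient at $x=0$ is $q$, which gives the limit as $\lambda\downarrow0$. The other claims in (a) follow from the definition, using a coupling for first-order dominance.

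For (c), let $p,p'$ be effective at $(q,x)$ and $(q',x')$, and let $\beta\in(0,1)$. On the disjoint union of the two state spaces, take the reference model $\beta q\oplus(1-\beta)q'$ and the candidate $\beta p\oplus(1-\beta)p'$. By (D2) and (D1), their divergence is at most $\beta D(p\|q)+(1-\beta)D(p'\|q')$. This proves convexity, and continuity follows from convexity and the Lipschitz property. In the equality case, the candidate is the effective model. The two copies of a state carry the same payoff, so $p/q=p'/q'$. ∎

### A.2 Proofs for Section 3

Replacing $D$ by $D/\lambda_A$ and $\lambda_P$ by $\lambda_P/\lambda_A$, we may assume $\lambda_A=1$.

Let $B(\pi,b)$ be the value under $V$ of receiving $b\ge0$ with probability $\pi$ and zero otherwise. Let $B_\theta(\pi,b)$ be its value under $M_\theta$. By Lemma 1, $0\le B(\pi,b)\le\pi b$, and $B$ is nondecreasing in both arguments and convex in $\pi$. For $\pi\in(0,1)$, it is differentiable in $b$ with derivative $\pi$ at zero. In particular, $B(\pi,b)>0$ when $b>0$.

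Let $T\subset\mathbb R$ be a finite set containing zero and points of both signs. Let $Q$ be the set of full-support distributions on $T$, and define $m(q):=\sum_t tq(t)$ and $Q_0:=\{q\in Q:m(q)=0\}$. The set $Q_0$ spans the hyperplane $\{m=0\}$. Hence a vector orthogonal to $Q_0$ is a multiple of $(t)_{t\in T}$.

Call $w:T\to\mathbb R$ *level* if $V(q,w)=0$ for all $q\in Q_0$, and $V(q,w)<0$ for some $q\in Q$ with $m(q)<0$.

**Lemma 2.** *If $w$ is level, there are $\sigma>0$ and $\kappa\in[0,1/\max T]$ such that*
$$
\sigma(t'-t)\le(1-\kappa t)\,[w(t')-w(t)]\qquad\text{for all }t,t'\in T.\tag{1}
$$
*Moreover, $w$ is strictly increasing, $w(0)=0$, and $V(w(\tau))=0$ for every mean-zero random variable $\tau$ with values in $T$.*

*Proof.* Fix $q^0\in Q_0$. The convex function $V(\cdot,w)$ has a supporting linear function at $q^0$: a vector $g$ with $q\cdot g\le V(q,w)$ on $Q$ and $q^0\cdot g=0$. On the relatively open set $Q_0$, the function $q\cdot g$ attains its maximum, zero, at $q^0$. It therefore vanishes on $Q_0$, so $g(t)=\sigma t$ for some $\sigma$. The second condition in the definition of a level contract gives $\sigma>0$.

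By Lemma 1(c), all $q\in Q_0$ have the same effective density $z\ge0$. Since $q\cdot(z-1)=0$ on $Q_0$, we have $z(t)=1-\kappa t$ for some $\kappa\le1/\max T$.

Let $K$ move half the mass at $t$ to $t'$ and leave all other mass in place. Evaluate the criterion for $q^0K$ at the candidate $(zq^0)K$. By (D2),
$$
\tfrac12q^0(t)\,\sigma(t'-t)=(q^0K)\cdot g\le V(q^0K,w)\le\tfrac12q^0(t)\,z(t)\,[w(t')-w(t)].
$$
This is (1). For $t<t'$, it implies $w(t')>w(t)$. Using (1) in both directions gives
$$
z(t')\,[w(t')-w(t)]\le\sigma(t'-t)\le z(t)\,[w(t')-w(t)],\tag{2}
$$
so $\kappa\ge0$.

Finally, let $q$ be the law of $\tau$, and put $q_\varepsilon:=(1-\varepsilon)q+\varepsilon q^0\in Q_0$. Then $\mathbb E_{q_\varepsilon}[zw]+D(zq_\varepsilon\|q_\varepsilon)=0$, and lower semicontinuity gives $\mathbb E_q[zw]+D(zq\|q)\le0$. The distribution $zq$ vanishes outside the support of $q$, so (D2) lets us delete those states. Thus $V(w(\tau))\le0$. Convexity gives $0=V(q_{1/2},w)\le\frac12V(w(\tau))$. Hence $V(w(\tau))=0$, and taking $\tau\equiv0$ gives $w(0)=0$. ∎

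The next lemma shows that a rich enough supply of level contracts determines the criterion.

**Lemma 3.** *Suppose the following holds.*

> **(L)** *For every $\pi\in(0,1)$ and $b>0$, there are a constant $C$, finite sets $T_1\subset T_2\subset\cdots$ with dense union in $[-\pi,1-\pi]$, each containing $-\pi$, $0$, and a positive point, and level contracts $w_n$ on $T_n$, such that $-C\le w_n(-\pi)\le-B(\pi,b)$.*

*Then $V=M_\theta$ for some $\theta\ge0$.*

*Proof.* *Step 1: $V$ is a multiplier criterion on an interval.* Fix $(\pi,b)$, and let $(\sigma_n,\kappa_n)$ be the constants from Lemma 2. The $\kappa_n$ are bounded by $1/\max T_1$. Applying (1) to the pairs $(0,-\pi)$ and $(-\pi,0)$ gives
$$
B(\pi,b)\le\sigma_n\pi\le(1+\kappa_n\pi)C .
$$
Along a subsequence, therefore, $\sigma_n\to\sigma\in(0,\infty)$ and $\kappa_n\to\kappa\in[0,1/(1-\pi)]$.

Fix $t\in\bigcup_nT_n$ with $t<1-\pi$. For large $n$, the function $1-\kappa_ns$ is bounded away from zero for $s$ between $0$ and $t$. Summing the bounds (2) over consecutive points of $T_n$ places $w_n(t)$ between two Riemann sums whose mesh tends to zero. Hence
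$$
w_n(t)\to f(t):=\sigma\int_0^t\frac{ds}{1-\kappa s}.
$$
By Lemma 2 and the Lipschitz property, $V(f(\tau))=0$ for every mean-zero $\tau$ with values among these points $t$. The same holds for every mean-zero $\tau$ with values in $[-\pi,1-\pi)$. To see this, approximate its values by grid points, adjust its probabilities slightly to keep the mean at zero, and use continuity.

Put $\theta:=\kappa/\sigma$. If $\kappa>0$, then $e^{-\theta f(t)}=1-\kappa t$; if $\kappa=0$, then $f(t)=\sigma t$. In both cases, $M_\theta(f(\tau))=0$ if and only if $\mathbb E[\tau]=0$. Let $I:=f([-\pi,1-\pi))=[x_-,x_+)$, where $x_-<0<x_+\le\infty$. We have shown that
$$
M_\theta(X)=0\ \text{ and }\ X\text{ takes values in }I\quad\Longrightarrow\quad V(X)=0.\tag{3}
$$
Also, $x_-\le-B(\pi,b)$.

*Step 2: the interval has length at least $b$.* Let $\bar b:=x_+-x_-$. The variable equal to $1-\pi$ with probability $\pi$ and to $-\pi$ otherwise has mean zero. Hence
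$$
x_-=-B_\theta(\pi,\bar b),\qquad x_+=\bar b-B_\theta(\pi,\bar b),
$$
interpreted as limits if $\bar b=\infty$. Both $B_\theta(\pi,\beta)$ and $\beta-B_\theta(\pi,\beta)$ have strictly positive derivatives in $\beta$. So for $\beta<\bar b$, the binary lottery with prize $\beta$, translated by $-B_\theta(\pi,\beta)$, takes values in $I$. By (3), $B(\pi,\beta)=B_\theta(\pi,\beta)$ for all $\beta<\bar b$.

Suppose $\bar b<b$. Then $B(\pi,\bar b)=-x_-\ge B(\pi,b)$, so $B(\pi,\cdot)$ is constant on $[\bar b,b]$. Its left derivative at $\bar b$ is strictly positive, which contradicts differentiability. Thus $\bar b\ge b$, and
$$
I\supset\big[-B_\theta(\pi,b),\ b-B_\theta(\pi,b)\big).\tag{4}
$$

*Step 3: the intervals exhaust the line.* Each $I$ contains a neighborhood of zero, so (3) gives $B(\frac12,\varepsilon)=B_\theta(\frac12,\varepsilon)$ for all small $\varepsilon>0$. The right side is strictly decreasing in $\theta$. Hence $\theta$ is the same for all $(\pi,b)$.

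Let $X$ satisfy $M_\theta(X)=0$. Choose $\underline x<\min X\le0$ and $\bar x>\max X\ge0$. Set $b:=\bar x-\underline x$, and choose $\pi\in(0,1)$ with $B_\theta(\pi,b)=-\underline x$. By (3) and (4), $V(X)=0$. Translation invariance gives $V=M_\theta$. ∎

**Proof of Theorem 1.** *1 implies 2.* Given a noisy contract $W$, let $w(y)$ be the $M_\theta$-value of the conditional law of $W$ given $y$. The agent's value from every action is unchanged, and $w(y)\le\mathbb E[W\mid y]$. By Lemma 1,
$$
V_{\lambda_P}(y-W)\le V_{\lambda_P}(y-\mathbb E[W\mid y])\le V_{\lambda_P}(y-w).
$$

Statement 2 clearly implies 3 and 4. We prove the two remaining implications with a common family of problems.

*The test problems.* Fix $\pi\in(0,1)$ and $b>0$. Take a finite $T\subset[-\pi,1-\pi]$ containing both endpoints, zero, and a point of $(0,1-\pi)$. Let $q^e$ be the mean-zero law on the two endpoints, and let $q^*\in Q_0$ be the average of $q^e$ and some element of $Q_0$.

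Outputs are $y=Nt$ for $t\in T$, where $N>0$. Actions are elements of $Q$, and $U_0=0$. Let $W^0$ be the noisy contract that, after $t$, pays $b$ with probability $\pi+t$ and zero otherwise. Its value to the agent under $q$ is $B(\pi+m(q),b)$. Define
$$
\gamma(q):=B(\pi+m(q),b)-B(\pi,b).
$$
This function is continuous on $Q$, is at most $b$, vanishes on $Q_0$, and tends to $-B(\pi,b)<0$ as $m(q)\to-\pi$.

*4 implies 1.* Suppose $V\ne M_0$, since otherwise there is nothing to prove. The premium $R(X):=\mathbb E[X]-V(X)$ is nonnegative, unchanged by translations, and concave under mixtures of laws. Let $r(\pi',\beta):=\pi'\beta-B(\pi',\beta)$. We claim that
$$
r(\pi',\beta)\to\infty\ \text{ as }\beta\to\infty,\quad\text{for every }\pi'\in(0,1).\tag{5}
$$
The function $r(\pi',\cdot)$ is convex, nonnegative, and zero at zero. If (5) fails at some $\pi'$, this function therefore vanishes identically. Concavity and nonnegativity in $\pi'$ then give $r\equiv0$. Every $X$ is distributed as a conditional mean of a two-point variable, so Lemma 1(b) gives $V(X)\ge\mathbb E[X]$. This contradicts $V\neq M_0$ and proves (5).

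Let $A_2\subset A_3\subset\cdots$ be finite sets with dense union in $\{q\in Q:m(q)<0\}$. Problem $k$ has action set $A_k\cup\{q^*\}$ and costs
$$
c_k(q):=(1-1/k)\,B(\pi+m(q),b).
$$
Choose $N$ so that $Nm(q)<-\pi b-1$ on $A_k$. Costs are nonnegative, so any contract satisfying participation has a nonnegative expected wage. Implementing an action in $A_k$ therefore earns less than $-\pi b-1$.

Under $W^0$, action $q$ gives the agent $B(\pi+m(q),b)/k\ge0$. The function $B(\cdot,b)$ is convex, zero at zero, and positive at $\pi$. Hence $q^*$ is his unique best response. The principal's payoff tends to $-\pi b$ as $\lambda_P\downarrow0$. Choose $\lambda_P$ so that it exceeds $-\pi b-1$.

By statement 4, some output contract $w^k$ earns more than $-\pi b-1$, so it must implement $q^*$. Its expected wage is below $\pi b+1$ and its value to the agent is nonnegative. Its premium under $q^*$ is therefore at most $b+1$. Translate $w^k$ so that $V(q^*,w^k)=0$. Incentive compatibility becomes
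$$
V(q,w^k)\le(1-1/k)\gamma(q)\qquad\text{for }q\in A_k .
$$
The law of $w^k$ under $q^*$ is a mixture that puts weight $2\min_tq^*(t)$ on the fair lottery between $\max w^k$ and $\min w^k$. Thus
$$
2\min_tq^*(t)\cdot r\big(\tfrac12,\ \max w^k-\min w^k\big)\le b+1 .
$$
Since $\min w^k\le0\le\max w^k$, (5) shows that the $w^k$ are bounded.

Let $w$ be a limit point. Then $V(q^*,w)=0$, the premium of $w$ under $q^*$ is at most $b+1$, and by continuity $V(q,w)\le\gamma(q)$ for all $q\in Q$ with $m(q)\le0$. On $Q_0$, the convex function $V(\cdot,w)$ attains its maximum at the relatively interior point $q^*$, so it vanishes there. Letting $m(q)\to-\pi$ shows that $w$ is level and that $\min w\le-B(\pi,b)$.

By Lemma 2, $\min w=w(-\pi)$ and $w(1-\pi)>0$. Because $q^*$ puts weight one half on $q^e$,
$$
\tfrac12\,r\big(\pi,\ w(1-\pi)-w(-\pi)\big)\le b+1 .
$$
By (5), $w(-\pi)\ge-C$ for a constant $C$ independent of $T$. Applying this to nested sets $T$ with dense union gives (L). Lemma 3 gives statement 1.

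*3 implies 1.* Now let $A_1\subset A_2\subset\cdots$ be finite sets with dense union in $Q$, with $q^*$ in the interior of the convex hull of $A_1$ relative to the simplex. Take $N=1$, any $\lambda_P$, action set $A_k\cup\{q^*\}$, and costs $c(q):=B(\pi+m(q),b)$. Then $W^0$ implements $q^*$. By statement 3 and a translation, there is $w^k$ with $V(q^*,w^k)=0$ and $V(\cdot,w^k)\le\gamma$ on $A_k$.

Choose $g^k$ with $q^*\cdot g^k=0$ and $q\cdot g^k\le V(q,w^k)$ on $Q$. The $g^k$ are bounded, because $q\cdot g^k\le b$ on $A_1$. Also $g^k\le w^k$ coordinatewise, because $V(q,w^k)\le q\cdot w^k$ on $Q$. Along a subsequence, $g^k\to g$ and $w^k\to w\in(\mathbb R\cup\{+\infty\})^T$, with $w\ge g$.

Define the convex function $G(q):=\sup_nV(q,w\wedge n)$. Then $V(q,w^k)\to G(q)$. Indeed, $w^k\ge w^k\wedge n\to w\wedge n$ for each $n$, while $w^k\le w\wedge n_k+\varepsilon_k$ for suitable $n_k$ and $\varepsilon_k\to0$. Hence $G\le\gamma$ on a dense subset of $Q$, so $G$ is finite and continuous on $Q$. It follows that
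$$
q\cdot g\le G(q)\le\gamma(q)\qquad\text{for all }q\in Q .
$$
As in Lemma 2, $g(t)=\sigma t$ for some $\sigma$, and so $G=0$ on $Q_0$. Letting $m(q)\to-\pi$ gives $\sigma>0$. Letting $m(q)\to1-\pi$ gives $\sigma\le b/(1-\pi)$. Thus $w\ge-C$ with $C:=b\pi/(1-\pi)$.

Suppose $w(t)\ge w(1-\pi)$ for some $t<1-\pi$. Moving a little mass of $q^*$ from $t$ to $1-\pi$ would give a $q$ with $G(q)\le0<\sigma m(q)$, which is impossible. So the restriction $w'$ of $w$ to $T':=T\setminus\{1-\pi\}$ is finite and lies below $w(1-\pi)$.

Let $q$ have full support on $T'$. Let $q_\varepsilon$ put mass $\varepsilon$ on $1-\pi$ and distribute the rest according to $q$. By monotonicity, $V(q,w')\le G(q_\varepsilon)\le\gamma(q_\varepsilon)$. Letting $\varepsilon\to0$ gives
$$
V(q,w')\le B(\pi+m(q),b)-B(\pi,b).
$$
If $m(q)=0$, then Lemma 1(c), applied to each $w\wedge n$, also gives $0=G(\frac12q+\frac12q^*)\le\frac12V(q,w')$. Therefore $w'$ is level on $T'$, and $-C\le\min w'\le-B(\pi,b)$. By Lemma 2, the minimum is at $-\pi$. This gives (L), and Lemma 3 gives statement 1. ∎

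**Proof of Corollary 1.** The proof that 4 implies 1 used statement 4 only to ensure that, in each test problem, $\max_a\Lambda(a)$ is at least the payoff from $W^0$. If statement 1 fails, this inequality fails in one of those problems. That problem and the contract $W^0$ have the stated properties. ∎

### A.3 Proofs for Section 4

Write $\lambda:=\lambda_A$. The number $h(z)$ is the intercept of the tangent to $\phi$ at $z$, so $h$ is continuous and nonincreasing, with $h(1)=0$. Since $\phi(z)-\phi(0)\le z\phi'(z)\le\phi(2z)-\phi(z)$, it extends continuously to zero by $h(0):=\phi(0)$.

**Proof of Proposition 1.** Mixing laws shows that the values $\mathbb E[h(Z)]$, over positive $Z$ with mean one, form an interval of length $L(\phi)$. We can therefore choose $\alpha\in\mathbb R$ and such variables $Z_y$ with $\mathbb E[h(Z_y)]=\lambda(v(y)-\alpha)$ for every $y$. Take the $Z_y$ independent, let $\xi:=(Z_y)_{y\in\mathcal Y}$, and set $W:=\alpha-\phi'(Z_y)/\lambda$.

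For any density $\zeta$ with respect to $q\otimes\nu$, convexity of $\phi$ gives
$$
\mathbb E\Big[\zeta W+\frac{\phi(\zeta)}\lambda\Big]
=\alpha+\frac1\lambda\mathbb E\big[\phi(\zeta)-\zeta\phi'(Z_y)\big]
\ge\alpha+\frac1\lambda\mathbb E[h(Z_y)]=\mathbb E_q[v].
$$
Equality holds at $\zeta=Z_y$. This is a density for every $q$, because its conditional mean given $y$ is one. ∎

**Proof of Theorem 2.** *Part 1.* If $\lambda k<L(\phi)$, apply Proposition 1 to $v(y)=U_0+ky$. Every action then gives the agent $U_0$, so every action is implemented.

Conversely, suppose $W$ implements an interior action, and let $G(a):=V_\lambda(q^a\otimes\nu,W)$. The convex function $G(a)-ka$ is at least as large at that action as at both endpoints, so it is constant. By Lemma 1(c), the effective densities at $\underline a$ and $\bar a$ are the same function $Z$. It has mean one under both actions, so $\mathbb E[Z\mid y=0]=\mathbb E[Z\mid y=1]=1$.

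The first-order condition for the effective model says that $\lambda W+\phi'(Z)$ equals a constant $\eta$ on $\{Z>0\}$. Thus $\lambda ZW+\phi(Z)=\eta Z+h(Z)$ in every state. Taking expectations under $\bar a$ and $\underline a$ and subtracting gives
$$
\lambda k=\mathbb E[h(Z)\mid y=1]-\mathbb E[h(Z)\mid y=0].
$$
Approximating $Z$ by $(1-\varepsilon)Z+\varepsilon$ shows that the right side is at most $L(\phi)$. For an output contract, the conditional means force $Z\equiv1$. The right side is then zero, contradicting $k>0$.

*Part 2.* If $\phi(z)=\kappa(z\log z-z+1)$, then $h(z)=\kappa(1-z)$ and $L(\phi)=0$. Conversely, if $L(\phi)=0$, then $\mathbb E[h(Z)]=h(1)=0$ for every positive $Z$ with mean one. Two-point variables with values $z<1<z'$ give $h(z)/(1-z)=h(z')/(1-z')$. So $h(z)=\kappa(1-z)$ for a constant $\kappa$. Integrating $(\phi(z)/z)'=-h(z)/z^2$ from $1$ gives $\phi(z)=\kappa(z\log z-z+1)$, and strict convexity gives $\kappa>0$.

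*Part 3.* Note that $\phi'(z)-\phi(z)/z=-h(z)/z$. If this is at most $C$ for $z\ge1$, then $-Cz\le h(z)\le\phi(0)$ for all $z$, so $L(\phi)\le C+\phi(0)$. If it is unbounded, let $Z$ equal $z\ge1$ with probability $1/(2z)$ and $z/(2z-1)$ otherwise. Then $\mathbb E[Z]=1$ and $\mathbb E[h(Z)]\le\phi(0)+h(z)/(2z)$, which is unbounded below. So $L(\phi)=\infty$.

Suppose a noisy contract $W$ implements $a^*$. Let $g$ define a supporting linear function of $q\mapsto V_\lambda(q\otimes\nu,W)$ at $q^{a^*}$. As an output contract for an expected-value agent, $g$ gives the same value at $a^*$ and a weakly lower value at every other action. It therefore implements $a^*$.

If $L(\phi)=\infty$, Proposition 1 gives the reverse inclusion. If $L(\phi)<\infty$, take the environment of part 1 with $\lambda k>L(\phi)$, and keep only the endpoints and one interior action. The argument in part 1 used only the endpoint constraints, so no noisy contract implements the interior action. A bonus of $k$ implements it with an expected-value agent. ∎

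### A.4 Proof for Section 5

**Proof of Theorem 3.** We have $u'(x)=(1+x/\ell)^{-1/\varrho}$. Direct calculation gives $u(x)=\min_{z\ge0}\{zx+\phi(z)/\lambda_A\}$, attained at $z=u'(x)$. This yields the dual formula
$$
V_{\lambda_A}(X)=\max_{\eta<\min X+\ell}\big\{\eta+\mathbb E[u(X-\eta)]\big\}.\tag{6}
$$
Indeed, every $\eta$ gives a lower bound on the criterion. Equality holds at the $\eta$ solving $\mathbb E[u'(X-\eta)]=1$, which exists because $u'$ decreases continuously from $\infty$ to $0$.

*Step 1: convexity.* For $s\ge0$, let $\psi_s(v):=u(u^{-1}(v)+s)$. At $v=u(x)$, its derivative is $\big((\ell+x)/(\ell+x+s)\big)^{1/\varrho}$, which is nondecreasing in $x$. So $\psi_s$ is convex, and the constraints of $(\mathsf C_{a^*})$ are convex in $v=u(x)$. The objective is concave in $v$, because $u^{-1}$ is convex and $V_{\lambda_P}$ is monotone and concave.

*Step 2: upper bound.* Let $W$ implement $a^*$, and let $\eta$ attain (6) under $a^*$. Define $x$ by $u(x(y))=\mathbb E[u(W-\eta)\mid y]$. The value of $W$ under $a^*$ is then $\eta+\mathbb E_{q^{a^*}}[u(x)]$. For $s\ge0$, Jensen's inequality for $\psi_s$, formula (6), and incentive compatibility give, in turn,
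$$
\begin{aligned}
\mathbb E_{q^a}[u(x+s)]-s
&\le\mathbb E_{q^a\otimes\nu}[u(W-\eta+s)]-s\\
&\le V_{\lambda_A}(q^a\otimes\nu,W)-\eta\\
&\le\mathbb E_{q^{a^*}}[u(x)]-c(a^*)+c(a).
\end{aligned}
$$
So $x$ is feasible. Concavity of $u$ gives $x(y)+\eta\le\mathbb E[W\mid y]$. By Lemma 1, the principal's payoff is at most $V_{\lambda_P}(q^{a^*},y-x)-\eta$. Participation gives $-\eta\le\mathbb E_{q^{a^*}}[u(x)]-c(a^*)-U_0$. Her payoff is therefore at most the objective at $x$.

*Step 3: approximation.* Let $x$ satisfy all constraints strictly. Let $W_\varepsilon$ pay $x(y)$ with probability $1-\varepsilon$ and $-\ell$ otherwise. By (6), its value under action $a$ is
$$
\max_{s>0}\big\{(1-\varepsilon)\mathbb E_{q^a}[u(x+s)]+\varepsilon u(s-\ell)-s\big\}.
$$
Since $x>-\ell$, this is at most $\max_{s\ge0}\{\mathbb E_{q^a}[u(x+s)]-s\}$. For $a=a^*$, fix $s>0$, let $\varepsilon\to0$, and then let $s\to0$. This shows that the limit inferior of the value is at least $\mathbb E_{q^{a^*}}[u(x)]$. There are finitely many deviations, so $a^*$ is the unique best response for all small $\varepsilon$.

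Add the constant $\alpha_\varepsilon$ that makes participation bind. Then
$$
\limsup_{\varepsilon\to0}\alpha_\varepsilon\le U_0+c(a^*)-\mathbb E_{q^{a^*}}[u(x)].
$$
Because $W_\varepsilon\le x(y)$, the principal earns at least $V_{\lambda_P}(q^{a^*},y-x)-\alpha_\varepsilon$. The limit inferior of her payoff is thus at least the objective at $x$.

Finally, if one strictly feasible point exists, Step 1 shows that every feasible point is a limit of strictly feasible points. The objective is continuous, so rare-fine contracts approach the value of $(\mathsf C_{a^*})$. ∎

## References

Ábrahám, Á., S. Koehne and N. Pavoni (2011). On the first-order approach in principal-agent models with hidden borrowing and lending. *Journal of Economic Theory* 146.

Acciaio, B. and G. Svindland (2013). Are law-invariant risk functions concave on distributions? *Dependence Modeling* 1.

Arnott, R. and J. Stiglitz (1988). Randomization with asymmetric information. *RAND Journal of Economics* 19.

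Ben-Tal, A. and M. Teboulle (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance* 17.

Dütting, P., M. Feldman, D. Peretz and L. Samuelson (2024). Ambiguous contracts. *Econometrica* 92.

Gauthier, S. and G. Laroque (2014). On the value of randomization. *Journal of Economic Theory* 151.

Ghirardato, P. (1994). Agency theory with non-additive uncertainty. Working paper.

Gjesdal, F. (1982). Information and incentives: the agency information problem. *Review of Economic Studies* 49.

Grossman, S. and O. Hart (1983). An analysis of the principal-agent problem. *Econometrica* 51.

Hashidate, Y. (2026). The uniqueness of exponential second-order expected utility. arXiv:2609.26552.

Herweg, F., D. Müller and P. Weinschenk (2010). Binary payment schemes: moral hazard and loss aversion. *American Economic Review* 100.

Holmström, B. (1979). Moral hazard and observability. *Bell Journal of Economics* 10.

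Kellner, C. (2015). Tournaments as a response to ambiguity aversion in incentive contracts. *Journal of Economic Theory* 159.

Kocherlakota, N. (2004). Figuring out the impact of hidden savings on optimal unemployment insurance. *Review of Economic Dynamics* 7.

Kupper, M. and W. Schachermayer (2009). Representation results for law invariant time consistent functions. *Mathematics and Financial Economics* 2.

Lacker, D. (2018). Law invariant risk measures and information divergences. *Dependence Modeling* 6. arXiv:1510.07030.

Lopomo, G., L. Rigotti and C. Shannon (2011). Knightian uncertainty and moral hazard. *Journal of Economic Theory* 146.

Mudekereza, F. (2026). Contracting under misspecification. arXiv preprint, September 2026.

Roth, A. and M. Malouf (1979). Game-theoretic models and the role of information in bargaining. *Psychological Review* 86.

Strzalecki, T. (2011). Axiomatic foundations of multiplier preferences. *Econometrica* 79.

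Xia, Z. (2025). Comparisons of experiments in moral hazard problems. arXiv:2507.12476.
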